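# How Negative Can the Inertial Parameter Be in the Proximal Point Algorithm for Strongly Quasi-convex Pseudo-monotone Equilibrium Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Izuchukwu, Ogwo and Shehu proved that the inertial proximal point algorithm converges for every inertial parameter $\theta\in(-1,0)$. Their bifunction is semicontinuous, pseudo-monotone, strongly quasi-convex with modulus $\gamma$ and of Lipschitz type with constant $\eta<\gamma/12$, and their step size satisfies $1/(\gamma-8\eta)<\beta<1/(4\eta)$. Under the same assumptions we prove linear convergence for arbitrary parameters $\theta_k\in[-3/2,1/2]$, and we show that the constant $-3/2$ cannot be lowered. For given $\gamma>12\eta$ and $\beta\ge1/\gamma$ we also find an explicit number $\tau^*$ such that, for every $\theta<-1-\tau^*$, the algorithm cycles on some problem on the real line. On an explicit interval of step sizes this bound is exact: every $\theta\in(-1-\tau^*,0]$ gives linear convergence. For larger step sizes it is exact up to an additive error smaller than one. The convergence proof contracts the diameter of the orbit and is valid in Hilbert spaces.

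**Keywords** Equilibrium problems · Proximal point algorithms · Negative inertia · Strong quasi-convexity · Counterexamples

**Mathematics Subject Classification** 90C33 · 90C26 · 65K15 · 47J25

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $f:X\times X\to\mathbb R$. The associated equilibrium problem asks for $\bar x\in K$ with

$$f(\bar x,y)\ge0\qquad\forall\,y\in K.\tag{1}$$

We write $S$ for its solution set. Minimization problems, variational inequalities and Nash games all take this form (Muu and Oettli 1992; Blum and Oettli 1994).

Most algorithms for (1) need $f(x,\cdot)$ to be convex. Building on Lara (2022), Iusem and Lara (2022) replaced convexity by strong quasi-convexity in the sense of Polyak (1966). They iterated the map

$$T_\beta(y):=\operatorname*{arg\,min}_{x\in K}\Big\{f(y,x)+\frac1{2\beta}\|y-x\|^2\Big\}$$

and proved convergence in $\mathbb R^n$ for step sizes

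$$\frac1{\gamma-8\eta}<\beta<\frac1{4\eta},\tag{2}$$

where $\gamma$ is the modulus and $\eta$ is a Lipschitz-type constant. Grad et al. (2024) added relaxation and inertia. Després and Pischke (2026a, b) carried the two methods to Hadamard spaces and Hadamard manifolds, respectively, and obtained explicit sublinear rates. In these works the inertial parameter is nonnegative, as it is in Alvarez and Attouch (2001).

Negative inertial parameters have been studied in nonconvex minimization (Liang et al. 2016; László 2020) and in min-max problems (see Shugart et al. 2026 and the references therein). For strongly quasi-convex equilibrium problems they were considered by Izuchukwu et al. (2024), who analysed

$$x_{k+1}\in T_\beta\big(x_k+\theta(x_k-x_{k-1})\big).$$

They proved convergence for $-1<\theta<0$ under (2), and for $0\le\theta<1/3$ under a further restriction on $\beta$. Their linear rate concerns $\theta=0$ and assumes an error bound. We know of no result for this class of problems with $\theta\le-1$, and of no example that locates the negative end of the admissible range.

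## 2 Motivation

The value $\theta=-1$ looks like a natural barrier. For $-1<\theta<0$ the extrapolated point is an average of the last two iterates, so estimates for the distance to the solution survive the extrapolation. For $\theta=-1-\tau$ with $\tau>0$, the extrapolated point is

$$x_{k-1}+\tau(x_{k-1}-x_k).$$

The even and the odd iterates then behave as two proximal sequences that repel each other. The question is how much repulsion strong quasi-convexity can absorb.

To state the answer, put

$$a=\beta\gamma,\qquad b=\beta\eta,\qquad s=\frac{\gamma}{\gamma+4\eta},\qquad \rho=\frac{\gamma}{2\sqrt{\eta(\gamma+4\eta)}},$$

and

$$\tau^*=\begin{cases}\dfrac{a^2}{2a+4b+a^2b}&\text{if }a\le2,\\[3mm] \rho\sqrt{\dfrac{ab}{1+ab}}&\text{if }a\ge2,\end{cases}\qquad\quad \hat\tau=\min\{\tau^*,\rho-1\}.\tag{3}$$

Both expressions for $\tau^*$ equal $s$ when $a=2$.

**Our Contribution** We keep the assumptions of Izuchukwu et al. (2024) on the bifunction, including $12\eta<\gamma$, and prove the following.

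1. For every $\beta>0$ and $0\le\tau<\hat\tau$, the algorithm converges linearly for arbitrary $\theta_k\in[-1-\tau,\tau]$. No error bound is needed, and longer memory is allowed (Theorem 4.5).
2. If $\beta\gamma\ge1$ and $\theta<-1-\tau^*$, some problem on $\mathbb R$ sends an open set of starting points into a cycle of period two (Theorem 4.8). Hence $-1-\tau^*$ is the exact threshold whenever $\beta\gamma\ge1$ and $\tau^*\le\rho-1$.
3. Under (2), all sequences $\theta_k\in[-3/2,1/2]$ are admissible, and no smaller constant can replace $-3/2$ (Corollaries 4.6 and 4.9).
4. If $\gamma\ge27\eta$, then $\rho-1$ is the exact threshold for positive inertia as $\beta\to\infty$ (Theorem 4.11). So both terms in the definition of $\hat\tau$ reflect real obstructions.

The convergence proof does not track the distance to the solution. By pseudo-monotonicity, any two iterates can be labelled $u,v$ so that $f(u,v)\le0$. The proximal step that produced $u$ then bounds $\|u-v\|$, and the diameter of the orbit contracts. The examples are built to make this bound nearly tight.

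Iterations on the affine hull of past iterates were studied for quasi-nonexpansive maps by Combettes and Glaudin (2017). The use of cycles to delimit momentum parameters follows Lessard et al. (2016) and Goujaud et al. (2025).

**Outline** Section 3 collects two facts about functions of one variable. Section 4 contains the convergence theorem and the examples. Section 5 evaluates the bounds, and Section 6 concludes.

## 3 Preliminaries

We write $\xi_+=\max\{\xi,0\}$.

**Definition 3.1** A real function $h$ on a convex set is *strongly quasi-convex with modulus* $\gamma>0$ if

$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2$$

for all $x,y$ in the set and all $\lambda\in[0,1]$. A bifunction $f$ is *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

Strongly convex functions are strongly quasi-convex with the same modulus. The modulus is also preserved by adding a constant and by taking the maximum of two functions.

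The next lemma combines the proximal inequality of Lara (2022, Proposition 7) with the growth estimate of Hadjisavvas and Lara (2025, Theorem 4). We include the short proof.

**Lemma 3.2** *Let $\varphi:[0,1]\to\mathbb R$ be strongly quasi-convex with modulus $a$. Suppose that $\varphi(0)=0$ and that $\varphi(\sigma)\ge-p\sigma-\sigma^2/2$ on $[0,1]$, where $p<a/2$. Put $t=2p_+/a$. Then*

$$\varphi(\sigma)\ge\frac a4(\sigma^2-t^2)\qquad\forall\,\sigma\in(t,1].$$

*Proof* Suppose that $\sigma>0$ and $\varphi(\sigma)\le0$. For $\lambda\in(0,1)$,

$$-p\lambda\sigma-\tfrac12\lambda^2\sigma^2\le\varphi(\lambda\sigma)\le-\tfrac a2\lambda(1-\lambda)\sigma^2 .$$

Dividing by $\lambda\sigma$ and letting $\lambda\to0$ gives $\sigma\le2p/a$. Hence $\varphi>0$ on $(t,1]$.

For $t<\sigma'<\sigma''\le1$, strong quasi-convexity on $[0,\sigma'']$ now gives $\varphi(\sigma'')-\varphi(\sigma')\ge\frac a2\sigma'(\sigma''-\sigma')$. Let $t<\sigma_0<\sigma$. Summing over finer and finer partitions of $[\sigma_0,\sigma]$, we obtain $\varphi(\sigma)\ge\varphi(\sigma)-\varphi(\sigma_0)\ge\frac a4(\sigma^2-\sigma_0^2)$. Let $\sigma_0\downarrow t$. □

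First-order tests for strong quasi-convexity go back to Vladimirov et al. (1978); see Matos Ascona et al. (2026) for tests with the exact modulus. We need the following piecewise smooth version.

**Lemma 3.3** *Let $g:\mathbb R\to\mathbb R$ be continuous, coercive and $C^1$ outside a finite set. Suppose that it is strictly decreasing to the left of its minimizer and strictly increasing to the right. For $\ell\ge\min g$, write $\{g\le\ell\}=[z_1(\ell),z_2(\ell)]$. If*

$$|g'(z_i(\ell))|\ge\frac a2\big(z_2(\ell)-z_1(\ell)\big),\qquad i=1,2,\tag{4}$$

*for all but finitely many $\ell$, then $g$ is strongly quasi-convex with modulus $a$.*

*Proof* Let $x<z<y$ and $\ell_1=\max\{g(x),g(y)\}$. The function $P(\ell)=(z-z_1(\ell))(z_2(\ell)-z)$ is continuous on $[g(z),\ell_1]$ and vanishes at $g(z)$. Outside a finite set,

$$P'=\frac{z_2-z}{|g'(z_1)|}+\frac{z-z_1}{|g'(z_2)|}\le\frac2a .$$

Therefore $(z-x)(y-z)\le P(\ell_1)\le\frac2a(\ell_1-g(z))$, which is the required inequality. □

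## 4 Main Results

We use the hypotheses of Izuchukwu et al. (2024), with their labels.

**Assumption 4.1**

- (A1) $f$ is upper semicontinuous in its first argument and lower semicontinuous in its second.
- (A2) $f$ is pseudo-monotone on $X$.
- (A3) $f$ is jointly lower semicontinuous.
- (A4) Each $f(x,\cdot)$ is strongly quasi-convex on $X$ with modulus $\gamma>0$.
- (A5) For some $\eta>0$ and all $x,y,z\in X$,
$$f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big).$$
- (A6) $12\eta<\gamma$.

Conditions (A2) and (A5) give $f(x,x)=0$. Our convergence proofs do not use (A3), while our cycling examples satisfy all six conditions. The inequality (A6) is in force throughout.

**Algorithm 1** (Inertial proximal point algorithm)

1. Fix $\beta>0$, real numbers $\theta_k$, and points $x_0,y_0\in X$.
2. For $k=0,1,\dots$, select $x_{k+1}\in T_\beta(y_k)$ and put $y_{k+1}=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k)$.

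**Remark 4.2** For $\theta_k\equiv\theta$ this is the algorithm of Izuchukwu et al. (2024) without the stopping test $x_{k+1}=y_k$. That test is never met in our examples.

The sets $T_\beta(y)$ are nonempty. Indeed, a lower semicontinuous strongly quasi-convex function on $X$ has a minimizer (Després and Pischke 2026a, Corollary 3.10). So $f(y,\cdot)$ is bounded below, and the proximal objective is coercive and weakly lower semicontinuous.

### 4.1 Convergence Analysis

The number $\tau^*$ arises from the function

$$W(t)=\max_{t\le\sigma\le1}\Big\{\frac a2\sigma-\Big(\frac a4+b\Big)\sigma^2-\frac a4t^2\Big\},\qquad t\in[0,1].\tag{5}$$

**Lemma 4.3** *Put $t^*=2\tau^*/a$.*

(i) *$W$ is concave and decreasing, and $W(0)=b\rho^2$.*

(ii) *$0<t^*<1$ and $W(t^*)=b(\tau^*)^2$. If $a\ge2$, then $t^*\le s$. If $a\le2$, then*
$$\tfrac a2(1-t^*)=bt^*\big(1+\tfrac{a^2}4\big).\tag{6}$$

(iii) *$\rho>3/2$ and $\tau^*<\min\{a/2,\rho\}$. For fixed $\gamma$ and $\eta$, the number $\tau^*$ increases with $\beta$ and tends to $\rho$.*

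*Proof* The expression in (5) is jointly concave in $(\sigma,t)$ and the constraints are linear, so $W$ is concave. It is clearly decreasing. The unconstrained maximizer is $\sigma=a/(a+4b)=s$. Thus

$$W(t)=\tfrac a4(s-t^2)\quad(t\le s),\qquad W(t)=\tfrac a2t(1-t)-bt^2\quad(t\ge s).$$

Since $as/4=b\rho^2$, (i) follows.

If $a\le2$, then $t^*=(1+2b/a+ab/2)^{-1}\in[s,1)$. This gives (6), and hence $W(t^*)=b(at^*/2)^2$. If $a\ge2$, then $(t^*)^2=s/(1+ab)$ and $s(1+ab)\ge1$. So $t^*\le s$, and again $W(t^*)=b(at^*/2)^2$. This proves (ii).

The number $\rho$ increases with $\gamma/\eta$ and equals $3/2$ at $\gamma/\eta=12$. For $a\le2$ we have $\tau^*=a/\big(2+(4+a^2)\eta/\gamma\big)$, which increases with $a$. The rest of (iii) follows from (3) and (ii). □

The following estimate is the core of the analysis. Note that $v$ need not be a solution.

**Lemma 4.4** *Assume (A2) and (A4)–(A6). If $y\in X$, $u\in T_\beta(y)$, $v\in K$ and $f(u,v)\le0$, then*

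$$(1+\hat\tau)\|u-v\|\le\max\{\|y-u\|,\|y-v\|\}.\tag{7}$$

*Proof* We may assume that $\Delta=\|u-v\|>0$. Put $z_\sigma=u+\sigma(v-u)\in K$ for $\sigma\in[0,1]$, and

$$r=\frac{\|y-u\|}{\Delta},\qquad p=\frac{\langle y-u,u-v\rangle}{\Delta^2},\qquad\varphi(\sigma)=\frac{\beta}{\Delta^2}\big(f(y,z_\sigma)-f(y,u)\big).$$

Then $|p|\le r$ and $\|y-v\|^2=(1+2p+r^2)\Delta^2$. So (7) holds if $p\ge\hat\tau$. Assume from now on that $p<\hat\tau$, and put $t=2p_+/a<1$.

The function $\varphi$ is strongly quasi-convex with modulus $a$. The minimality of $u$ gives $\varphi(\sigma)\ge-p\sigma-\sigma^2/2$, so Lemma 3.2 applies. On the other hand, (A5), (A4) and $f(u,v)\le0=f(u,u)$ give

$$\varphi(\sigma)\le\frac\beta{\Delta^2}f(u,z_\sigma)+b(r^2+\sigma^2)\le-\frac a2\sigma(1-\sigma)+b(r^2+\sigma^2).$$

Comparing the two bounds for $\sigma\in(t,1]$, we obtain $br^2\ge W(t)$.

**Case I:** $p\le0$. Then $t=0$, so $r\ge\rho\ge1+\hat\tau$.

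**Case II:** $0<p<\hat\tau$. Then $\|y-v\|^2/\Delta^2\ge Q(p):=1+2p+W(2p/a)/b$. By Lemma 4.3, $Q$ is concave on $[0,\hat\tau]$, and

$$Q(0)=1+\rho^2\ge(1+\hat\tau)^2,\qquad Q(\hat\tau)\ge1+2\hat\tau+(\tau^*)^2\ge(1+\hat\tau)^2 .$$

Hence $Q(p)\ge(1+\hat\tau)^2$. □

**Theorem 4.5** *Assume (A1), (A2) and (A4)–(A6). Let $\beta>0$, let $m\ge1$ be an integer, and let $0\le\tau<\hat\tau$. Suppose that $x_{k+1}\in T_{\beta_k}(y_k)$ with $\beta_k\ge\beta$ for all $k\ge0$. Suppose also that, for all $k\ge m$,*

$$y_k=\sum_{i=0}^{m-1}\omega_{k,i}\,x_{k-i},\qquad\sum_i\omega_{k,i}=1,\qquad\sum_i(-\omega_{k,i})_+\le\tau.\tag{8}$$

*Then $S$ consists of one point $\bar x$. With $q=(1+\tau)/(1+\hat\tau)<1$,*

$$\|x_k-\bar x\|\le\frac{q^{\lfloor(k-1)/m\rfloor}}{1-q}\operatorname{diam}\{x_1,\dots,x_{m+1}\}\qquad\forall\,k\ge1.\tag{9}$$

*Proof* By Lemma 4.3(iii), inequality (7) remains true for every step size $\beta_k\ge\beta$. For $1\le N\le N'$, let $D(N,N')$ be the diameter of $C=\operatorname{conv}\{x_N,\dots,x_{N'}\}$.

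Take $i,j\in[N+m,N']$. By (A2) we may label them so that $f(x_i,x_j)\le0$. Separating the positive and negative weights in (8), we can write

$$y_{i-1}=\xi+\tau'(\xi-\xi')\qquad\text{with }\xi,\xi'\in C,\quad 0\le\tau'\le\tau.$$

So $y_{i-1}$ lies within $(1+\tau)D(N,N')$ of every point of $C$. Lemma 4.4, with $u=x_i$ and $v=x_j$, yields

$$D(N+m,N')\le q\,D(N,N').\tag{10}$$

In particular, for $N'>m$,

$$D(1,N')\le D(1,m+1)+D(m+1,N')\le D(1,m+1)+qD(1,N').$$

The set $\{x_k:k\ge1\}$ therefore has diameter at most $D(1,m+1)/(1-q)$. Iterating (10) shows that $\{x_k\}$ is a Cauchy sequence and that its limit $\bar x\in K$ satisfies (9). By (8), $y_k\to\bar x$ as well.

Let $z\in K$ satisfy $f(x_k,z)\le0$ for all large $k$. Apply (7) with $y=y_k$, $u=x_{k+1}$ and $v=z$, and pass to the limit. This gives $(1+\hat\tau)\|\bar x-z\|\le\|\bar x-z\|$, so $z=\bar x$.

By (A1), this observation applies to any $z\in K$ with $f(\bar x,z)<0$. Since $f(\bar x,\bar x)=0$, no such $z$ exists, and $\bar x\in S$. By (A2), it also applies to any $z\in S$. Hence $S=\{\bar x\}$. □

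**Corollary 4.6** *Assume (A1), (A2) and (A4)–(A6). Algorithm 1 converges R-linearly to the solution of (1) in each of the following cases:*

(i) *$\theta_k\in[-1-\tau,\tau]$ for all $k$, where $0\le\tau<\hat\tau$;*

(ii) *$\beta>1/(\gamma-8\eta)$ and $\theta_k\in[-3/2,1/2]$ for all $k$.*

*Proof* For (i), apply Theorem 4.5 with $m=2$ and the weights $1+\theta_k$ and $-\theta_k$.

For (ii) we show that $\hat\tau>1/2$. We already know that $\rho-1>1/2$. If $a\ge2$, then $\tau^*\ge s>3/4$. If $a\le2$, the hypothesis $a>1+8b$ gives $2a(a-1)>16b>b(4+a^2)$, and so $\tau^*>1/2$. □

### 4.2 Construction of Cycles

We now reduce the construction of a cycle to inequalities for one function on $[0,1]$. Call a continuous function $\varphi:[0,1]\to\mathbb R$ a *profile* if there is $t\in[0,1)$ such that:

- $\varphi(0)=\varphi(t)=0$, and $\varphi$ is $C^1$ on $(0,t)$ and on $(t,1)$;
- $\varphi'(z)\ge az/2$ on $(t,1)$;
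- $\varphi$ is strictly convex on $[0,t]$, and $|\varphi'(z_i)|\ge\frac a2(z_2-z_1)$ for $i=1,2$ whenever $0<z_1<z_2<t$ and $\varphi(z_1)=\varphi(z_2)$.

**Proposition 4.7** *Let $\varphi$ be a profile, let $c\ge0$, and let $\theta\in\mathbb R$ be such that $y^*:=1+\theta\notin[0,1]$. Define*

$$\psi(z)=\varphi(z)+\tfrac a2z(1-z)\ \text{ on }[0,1],\qquad\psi(z)=c\ \text{ elsewhere}.$$

*Suppose that, for some $\varepsilon>0$,*

- (P1) *$0\le\psi\le b(1-2y^*)^2-\varepsilon$;*
- (P2) *$\psi(z)-\psi(w)\le b\big((y^*-w)^2+(w-z)^2\big)-\varepsilon$ whenever $w$ or $z$ lies in $[0,1]$;*
- (P3) *$c-\psi(z)\le b(y^*-z)^2-\varepsilon$ on $[0,1]$;*
- (P4) *$\varphi(z)\ge(y^*+\varepsilon)z$ on $[0,1]$.*

*Then there is a continuous bifunction on $K=X=\mathbb R$ that satisfies Assumption 4.1 with the constants $\gamma,\eta$, has $S=\{1/2\}$, and has the following property. For all $(x_0,y_0)$ near $(1,y^*)$, Algorithm 1 with $\theta_k\equiv\theta$ produces $(x_1,x_2,\dots)=(0,1,0,1,\dots)$.*

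*Proof* We construct a bifunction $F$ with constants $a,b$, and then take $f=F/\beta$.

**Step 1: A continuous version of $\psi$.** For small $\delta>0$, the intervals $J=[-\delta,1+\delta]$ and $I=[y^*-\delta,y^*+\delta]$ are at distance at least $\delta$. Let $\psi_\delta$ be the continuous function that equals $\psi(z)+\frac{a\delta}2(z-t)_+$ on $[0,1]$, equals $c$ outside $J$, and is affine on $[-\delta,0]$ and on $[1,1+\delta]$. Then $\psi_\delta\ge0$. Put $\Psi=\max\psi_\delta$.

We claim that, if $\delta$ is small enough, then for all $x,x'\in I$ and $w,z\in\mathbb R$,

$$\Psi\le b(1-x-x')^2,\tag{11}$$
$$\psi_\delta(z)-\psi_\delta(w)\le b\big((x-w)^2+(w-z)^2\big),\tag{12}$$
$$c-\psi_\delta(z)\le b(x-z)^2.\tag{13}$$

For each $z$ there are points $z^-,z^+$ within $\delta$ of $z$ such that

$$\psi(z^-)\le\psi_\delta(z)\le\psi(z^+)+a\delta/2.$$

Each of them is either $z$ or the point of $[0,1]$ nearest to $z$. So (11) follows from (P1). Inequality (13) is trivial if $z^-\notin[0,1]$, and follows from (P3) otherwise.

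The left side of (12) vanishes if $w,z\notin J$. Otherwise the right side is at least $\frac b2\operatorname{dist}(I,J)^2$. This settles the case $z^+,w^-\notin[0,1]$, where the left side is at most $a\delta/2$. In the remaining case we apply (P2) to $z^+$ and $w^-$. Since $\psi$ is bounded, only $w,z$ in a bounded set independent of $\delta\le1$ need checking. There the margin $\varepsilon$ absorbs the errors, which are uniformly of order $\delta$. This proves the claim, and we fix such a $\delta$.

**Step 2: Two strongly quasi-convex functions.** Put $M=\Psi/\delta+\frac a2(1+2\delta)+|y^*|+1$ and

$$H(z)=\tfrac a2z(z-1)+M\operatorname{dist}(z,[0,1]),\qquad G=H+\psi_\delta .$$

The function $H$ is strongly convex with modulus $a$ and symmetric about $1/2$. On $[0,1]$ we have $G(z)=\varphi(z)+\frac{a\delta}2(z-t)_+$. The function $G$ decreases on $(-\infty,0]$ and increases on $[1,\infty)$. On these half-lines, away from breakpoints,

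$$|G'|\ge\tfrac a2(1+2\delta)+|y^*|+1.\tag{14}$$

We check (4) for $G$, noting that $G(-\delta)=G(1+\delta)$.

- If $\ell<0$, then $z_1,z_2\in(0,t)$, and (4) is part of the definition of a profile.
- If $0<\ell<G(-\delta)$, then $z_1\in(-\delta,0)$ and $z_2\in(t,1+\delta)$. At points outside $[0,1]$ we use (14). If $z_2<1$, then $G'(z_2)\ge\frac a2(z_2+\delta)$.
- If $\ell>G(-\delta)$, then $z_1+z_2=1$ and $|G'(z_i)|\ge a|z_i-\frac12|=\frac a2(z_2-z_1)$.

By Lemma 3.3, $G$ is strongly quasi-convex with modulus $a$.

**Step 3: The bifunction.** Choose a continuous $\mu:\mathbb R\to[0,\Psi]$ that equals $\Psi$ outside $I$ and vanishes near $y^*$. Define

$$E_x(z)=\big(\psi_\delta(z)-\mu(x)\big)_++\big(\psi_\delta(1-z)-\mu(1-x)\big)_+,$$
$$F(x,z)=H(z)-H(x)+E_x(z)-E_x(x).$$

The first term of $E_x$ vanishes unless $x\in I$, and the second vanishes unless $x\in I':=1-I$. The intervals $I$ and $I'$ lie on opposite sides of $J$. The bifunction $F$ is continuous, so (A1) and (A3) hold. It also has the symmetry $F(1-x,1-z)=F(x,z)$.

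For $x\notin I'$ we have $H+E_x=\max\{H,G-\mu(x)\}$. Step 2 and the symmetry give (A4).

Next, $F(x,z)$ has the same sign as $H(z)-H(x)$. The two numbers are equal unless $x\in I\cup I'$ and $z\in J$. In that case $H(z)-H(x)\le-M\delta$ and $F(x,z)\le-M\delta+\Psi<0$. This gives (A2) and $S=\{1/2\}$.

For (A5), put $R=E_x-E_w$. Then

$$F(x,z)-F(x,w)-F(w,z)=R(z)-R(w).$$

By symmetry there are two cases.

**Case A:** $x,w\notin I'$. Then $R=\Lambda\circ\psi_\delta$, where $\Lambda(\xi)=(\xi-\mu(x))_+-(\xi-\mu(w))_+$ is 1-Lipschitz.

- If $\mu(x)<\mu(w)$, then $x\in I$ and $\Lambda$ is nondecreasing. So $R(z)-R(w)\le(\psi_\delta(z)-\psi_\delta(w))_+$, and (12) applies.
- If $\mu(x)>\mu(w)$, then $w\in I$ and $\Lambda$ is nonincreasing. So $R(z)-R(w)\le(c-\psi_\delta(z))_+\le b(w-z)^2$ by (13).
- If $\mu(x)=\mu(w)$, then $R=0$.

**Case B:** $x\in I$ and $w\in I'$. Then $E_x(z)-E_x(w)\le\Psi-c$ and $E_w(w)-E_w(z)\le c$. So $R(z)-R(w)\le\Psi\le b(x-w)^2$ by (11).

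**Step 4: The orbit.** Let $\mu(y)=0$ and $|y-y^*|<\min\{\varepsilon,1\}$. Up to an additive constant, $F(y,z)+\frac12(z-y)^2$ equals $G(z)-yz+z^2/2$. By (P4), $G(z)-yz\ge0$ on $[0,1]$, and by (14) this extends to $\mathbb R$. Since $G(0)=0$, we obtain $T_\beta(y)=\{0\}$. By symmetry, $T_\beta(1-y)=\{1\}$.

If $(x_0,y_0)$ is near $(1,y^*)$, then $x_1=0$, and $y_1=-\theta x_0$ is near $1-y^*$. Hence $x_2=1$, $y_2=y^*$, $x_3=0$, $y_3=1-y^*$, and so on. □

### 4.3 Sharpness for Negative Inertial Parameter

**Theorem 4.8** *Let $\gamma>12\eta>0$, $\beta\gamma\ge1$ and $\theta<-1-\tau^*$. There is a continuous bifunction on $K=X=\mathbb R$ that satisfies Assumption 4.1 with these constants and has $S=\{1/2\}$, for which Algorithm 1 with $\theta_k\equiv\theta$ alternates between $0$ and $1$ from a nonempty open set of starting pairs.*

*Proof* Write $\tau=-1-\theta>\tau^*$, so that $y^*=-\tau$. Take $t=t^*$, $c=b(\tau^*)^2$ and

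$$\varphi(z)=\begin{cases}-z(t-z)\big(\frac a2+\frac{bz}t\big),&0\le z\le t,\\[1mm] \frac a4(z^2-t^2),&t\le z\le1.\end{cases}$$

**Step 1: $\varphi$ is a profile.** On $[0,t]$ we have $\varphi(z)=\frac btz^3+(\frac a2-b)z^2-\tau^*z$, which is strictly convex. Let $0<z_1<z_2<t$ with $\varphi(z_1)=\varphi(z_2)$. The factor $\frac a2+\frac{bz}t$ is increasing, so $z_1(t-z_1)\ge z_2(t-z_2)$. This means that $z_1+z_2\ge t$. Comparing coefficients on $[0,t]$ gives

$$\varphi(z)-\varphi(z_1)=(z-z_1)(z-z_2)\Big(\frac a2+\frac bt(z+z_1+z_2-t)\Big).$$

Hence $|\varphi'(z_i)|\ge\frac a2(z_2-z_1)$. The other requirements are immediate.

**Step 2: The main inequality.** We show that

$$\psi(z)-\psi(w)\le b\big((\tau^*+w)^2+(z-w)^2\big)\qquad\forall\,w,z\in[0,1].\tag{15}$$

Put $\nu=\frac a2(1-t)$. On $[0,1]$ we have $\psi=\psi_0-bd$, where

$$\psi_0(z)=\begin{cases}\nu z,&z\le t,\\ \frac a2z-\frac a4(z^2+t^2),&z\ge t,\end{cases}\qquad\quad d(z)=\frac{z^2(t-z)_+}{t}\in[0,z^2].$$

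The function $\psi_0$ is concave and increasing, with $\psi_0(0)=0$ and $\psi_0'\le\nu$. If $z\le w$, the left side of (15) is at most $bd(w)\le bw^2$. So let $z>w$.

**Case I:** $a\ge2$. Since $t\le s$, we have $\nu\ge\frac a2(1-s)=2bs\ge2bt$. So $\psi_0(\sigma)-b\sigma^2$ is nondecreasing on $[0,t]$. Its maximum on $[t,1]$ is $W(t)=b(\tau^*)^2$. By concavity,

$$\psi(z)-\psi(w)\le\psi_0(z-w)+bw^2\le b\big((\tau^*)^2+(z-w)^2+w^2\big),$$

which gives (15).

**Case II:** $1\le a\le2$. Put $\alpha=a/2\in[\frac12,1]$, $z=tZ$ and $w=tV$. Then $\tau^*=\alpha t$, and $\nu=bt(1+\alpha^2)$ by (6). We use $\psi_0(z)-\psi_0(w)\le\nu(z-w)$ and $d(w)\le w^2$. The right side of (15) minus the left side is then at least $bt^2\Gamma$, where

$$\begin{aligned}\Gamma&=(\alpha+V)^2+(Z-V)^2-(1+\alpha^2)(Z-V)-V^2+Z^2(1-Z)_+\\&=\big[(Z-1)(Z-\alpha^2)+Z^2(1-Z)_+\big]+V\big((1+\alpha)^2-2Z\big)+V^2 .\end{aligned}$$

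Note that $(1+\alpha)^2>2$. If $Z\le1$, the bracket equals $(1-Z)(Z^2-Z+\alpha^2)$, which is nonnegative because $\alpha\ge\frac12$. So $\Gamma\ge0$. If $Z>1$, then $\Gamma\ge(Z-1)^2-2V(Z-1)+V^2\ge0$. This proves (15).

**Step 3: Conditions (P1)–(P4).** In both cases $\nu\ge bt$, so $\psi\ge0$. Taking $w=0$ in (15) gives $\psi(z)\le c+bz^2$ on $[0,1]$. Condition (P1) follows because $(\tau^*)^2+1<(1+2\tau)^2$. Condition (P3) follows from $c<b\tau^2$, and (P4) from $\varphi(z)\ge-\tau^*z$.

It remains to check (P2). If $w,z\in[0,1]$, then (15) gives it with margin $b(\tau^2-(\tau^*)^2)$. If only $w$ lies in $[0,1]$, it follows from (P3). If only $z$ lies in $[0,1]$, then $\psi(z)-\psi(w)\le bz^2$, while

$$(\tau+w)^2+(w-z)^2\ge\tau^2/2+z^2 .$$

Indeed, for $w<0$ the left side is at least $(\tau+w)^2+w^2+z^2$, and for $w>1$ it is at least $\tau^2+1$. Proposition 4.7 completes the proof. □

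Call a constant $\theta$ *admissible for* $(\gamma,\eta,\beta)$ if every sequence generated by Algorithm 1 with $\theta_k\equiv\theta$ converges to the solution, for all $X$, $K$ and $f$ that satisfy Assumption 4.1 with these constants. Let $\theta_-$ be the infimum of the admissible values.

**Corollary 4.9** *Let $\gamma>12\eta>0$ and $\beta\gamma\ge1$.*

(i) *If $\tau^*\le\rho-1$, then $\theta_-=-1-\tau^*$, and every $\theta\in(\theta_-,0]$ is admissible.*

(ii) *If $\tau^*>\rho-1$, then $-1-\rho<-1-\tau^*\le\theta_-\le-\rho$.*

*Moreover, $-3/2$ is the smallest number that is admissible for all triples satisfying (A6) and (2).*

*Proof* Parts (i) and (ii) combine Corollary 4.6(i), Theorem 4.8 and Lemma 4.3(iii). The value $-3/2$ is admissible under (2) by Corollary 4.6(ii). Given $\theta<-3/2$, take $\gamma=1$ and $1<\beta<-2-2\theta$, and choose $\eta$ so small that (A6) and (2) hold. Then $\tau^*<\beta/2<-1-\theta$, and Theorem 4.8 applies. □

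The step sizes covered by (i) form a nondegenerate interval starting at $1/\gamma$, because $\tau^*<1/2<\rho-1$ at that point. If $\rho\ge2$, formula (3) shows that this interval is

$$1\le\beta\gamma\le(\rho-1)\sqrt{\frac{\gamma}{\eta(2\rho-1)}}.\tag{16}$$

The right side is asymptotic to $\frac12(\gamma/\eta)^{3/4}$ as $\gamma/\eta\to\infty$. Also, $\hat\tau/\tau^*\ge1-1/\rho$ for every $\beta$. Hence $(-1-\theta_-)/\tau^*\to1$ as $\gamma/\eta\to\infty$, uniformly in $\beta\ge1/\gamma$.

For minimization the threshold is exact for all step sizes.

**Corollary 4.10** *Let $\beta,\gamma>0$ and $\theta\le0$. Consider all problems with $f(x,y)=h(y)-h(x)$, where $h:X\to\mathbb R$ is lower semicontinuous and strongly quasi-convex with modulus $\gamma$. Algorithm 1 with $\theta_k\equiv\theta$ converges on all of them, from all starting points, if and only if $\theta>-1-\beta\gamma/2$.*

*Proof* Such an $f$ satisfies (A1), (A2) and (A4), and it satisfies (A5) for every $\eta>0$. Since $\hat\tau\to a/2$ as $\eta\to0$, Corollary 4.6(i) gives sufficiency.

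For $h(x)=\gamma x^2/2$ on $\mathbb R$, the iteration is linear with characteristic polynomial $(1+a)\zeta^2-(1+\theta)\zeta+\theta$. Its value at $\zeta=-1$ is $2+a+2\theta$. If $\theta\le-1-a/2$, it therefore has a root $\zeta\le-1$, and $x_k=\zeta^k$ is a divergent orbit. □

### 4.4 Sharpness for Positive Inertial Parameter and Large Step Sizes

For large $\beta$ we have $\hat\tau=\rho-1$, so every $\theta\in[0,\rho-1)$ is admissible. The next result shows that this bound is sharp when $\gamma\ge27\eta$.

**Theorem 4.11** *Let $\gamma\ge27\eta>0$ and $\theta>\rho-1$. For all sufficiently large $\beta$, the conclusion of Theorem 4.8 holds.*

*Proof* Here $y^*=1+\theta$. Since $\rho^2\ge729/124>(1+\sqrt2)^2$, we have $\theta>\sqrt2$. Take $t=0$, $c=b\rho^2$ and

$$\varphi(z)=\tfrac a4z^2+(\theta+2)z .$$

This is a profile, and (P4) holds with $\varepsilon=1$. On $[0,1]$ we have $\psi(z)=\psi_0(z)+(\theta+2)z$, where now $\psi_0(z)=\frac a4\big(1-(1-z)^2\big)$. Extend $\psi_0$ by $c$ outside $[0,1]$.

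It suffices to verify (P1)–(P3) for $\psi_0$ with a margin $b\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $\beta$. They then hold for $\psi$ with $\varepsilon=1$ as soon as $b\varepsilon_0\ge\theta+3$. We use the identity $a/4=b(\rho^2+s)$.

Condition (P1) holds because $\rho^2+s<(1+\theta)^2+1<(1+2\theta)^2$.

For (P3), put $L=1-z\in[0,1]$. Then

$$\frac{c-\psi_0(z)}b=(\rho^2+s)L^2-s\le(\rho-1+L)^2 .$$

The inequality holds because its left side minus its right side is convex in $L$, negative at $0$ and zero at $1$. Since $y^*-z=\theta+L$, this gives (P3) with margin $b(\theta^2-(\rho-1)^2)$.

For (P2), first let $w,z\in[0,1]$, and put $L=1-w$ and $\sigma=z-w$. Then

$$\psi_0(z)-\psi_0(w)-b\sigma^2=\tfrac a2L\sigma-\big(\tfrac a4+b\big)\sigma^2\le b\rho^2L^2\le b(\rho-1+L)^2,$$

which gives the same margin. If only $w$ lies in $[0,1]$, we use (P3). If only $z$ does, then $\psi_0(z)-\psi_0(w)\le bs$, whereas

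$$(y^*-w)^2+(w-z)^2\ge\tfrac12(y^*-z)^2\ge\tfrac12\theta^2>1>s .$$

Proposition 4.7 now applies. □

**Remark 4.12**

(a) We do not decide whether the endpoint $\theta=-1-\tau^*$ is admissible. Nor do we determine $\theta_-$ exactly when $\beta\gamma<1$ or $\tau^*>\rho-1$.

(b) Izuchukwu et al. (2024, Remark 3.17) ask whether $\theta<1/3$ can be relaxed to $\theta<1$. Corollary 4.6 gives $\theta\le1/2$ throughout (2), and all of $[0,1)$ when $\hat\tau\ge1$. We do not claim that the constant $1/2$ is optimal.

## 5 Numerical Illustration

Table 1 evaluates our formulas for $\gamma=100\eta$; no simulation is involved. In this case $\rho\approx4.903$. Condition (2) reads approximately $1.087<\beta\gamma<25$, and (16) reads approximately $1\le\beta\gamma\le13.15$. The negative threshold is therefore exact in the first four rows. The second column uses the condition $\beta<(1-3\theta)/(4\eta(1-\theta))$ that Izuchukwu et al. (2024) impose for $\theta\ge0$.

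**Table 1** Ranges of $\theta$ for $\gamma=100\eta$, rounded to three decimals

| $\beta\gamma$ | Izuchukwu et al. (2024) | Linear convergence (Corollary 4.6) | Cycles (Theorem 4.8) |
|---|---|---|---|
| 1.2 | $(-1,\ 0.322)$ | $(-1.584,\ 0.584)$ | $\theta<-1.584$ |
| 2 | $(-1,\ 0.315)$ | $(-1.962,\ 0.962)$ | $\theta<-1.962$ |
| 5 | $(-1,\ 0.286)$ | $(-3.193,\ 2.193)$ | $\theta<-3.193$ |
| 10 | $(-1,\ 0.231)$ | $(-4.467,\ 3.467)$ | $\theta<-4.467$ |
| 20 | $(-1,\ 0.091)$ | $(-4.903,\ 3.903)$ | $\theta<-5.385$ |

## 6 Conclusion

Under the hypotheses of Izuchukwu et al. (2024), the inertial parameter can be lowered to $-3/2$ with linear convergence, and no smaller constant works for all permitted problems and step sizes. For given constants with $\beta\gamma\ge1$ and $\tau^*\le\rho-1$, the negative threshold is exactly $-1-\tau^*$. It is determined by cycles of period two on the real line, although the convergence theorem holds in every Hilbert space. For larger step sizes our bounds differ by less than one, and it remains open whether other orbits give a stronger obstruction there.
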